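\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal amortized regret beyond intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Panigrahy and Popat showed that a bit sequence can be predicted with regret $O(\sum_I\sqrt{|I|})$ against every partition of time into intervals $I$ at once. The logarithm usually paid for not knowing the partition disappears. We determine when this happens for general partitions, which may depend on adversarial side information. Take any family of partitioned comparators that is closed under deleting and repeating rounds, with arbitrary prices $c_G$ on the cells $G$. We prove that regret $\sum_G\sqrt{c_G|G|}$ is achievable if and only if the comparators can be compressed online to $\sum_G(c_G+c_G^{2/3}|G|^{1/3})$ nats, up to a universal constant factor in the prices.

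This leads to a dichotomy. If unions of $k$ cells have Littlestone dimension $O(k)$, then regret $O(\sum_G\sqrt{|G|})$ is achievable, also in online convex optimization. Otherwise no sublinear penalty per cell is achievable. For the prunings of a binary hierarchy of depth $D$, the optimal coefficient of $\sum_G\sqrt{|G|}$ is $\Theta(\sqrt{\log\log D})$.
\end{abstract}

\section{Introduction}

The following game is a standard model of online prediction. In round $t$ an algorithm is shown a \emph{context} $x_t$ from an arbitrary set and chooses a distribution $w_t$ on $N\ge2$ actions. It then sees a vector $b_t\in[-1,1]^N$ and earns the \emph{payoff} $\ip{w_t}{b_t}$. It is not told the number of rounds $T$. Its \emph{regret} against a sequence of actions $u_1,\dots,u_T$ is
$$\sum_{t=1}^T\bigl(b_t(u_t)-\ip{w_t}{b_t}\bigr).$$
In \emph{bit prediction} there are two actions with opposite payoffs $\pm1$, and we identify $b_t$ with the payoff of the first. On a set $G$ of rounds the better action earns $|h(G)|$, where $h(G)=\sum_{t\in G}b_t$.

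An algorithm that is given a partition of the rounds can treat each cell separately and lose $O(\sqrt{|G|})$ on the cell $G$, which is optimal. For intervals, it need not be given the partition.

\begin{theorem}[Panigrahy and Popat \cite{PP}]\label{pp}
For every $T$ there is a bit prediction algorithm with payoff at least $\sum_I(|h(I)|-10\sqrt{|I|})$ for every partition of $[T]$ into intervals $I$.
\end{theorem}

The guarantee is \emph{amortized}: it holds for the sum, and cannot hold for each interval separately \cite{PP}. Time is only one way to divide the rounds. They can also be divided by a decision tree, by a hierarchy of user groups, or by the recent past of the sequence. For which families is the partition free in this sense, and what does it cost when it is not? We answer both questions up to universal constants.

\begin{Def}[Benchmarks]
A \emph{labelled sequence} is $s=((x_1,u_1),\dots,(x_T,u_T))$. A \emph{benchmark} is a triple $(s,\Pi,c)$, where $\Pi$ is a partition of $[T]$ and each cell $G\in\Pi$ has a \emph{price} $c_G>0$. A family $\B$ of benchmarks is \emph{closed} if it is preserved by deleting a round and by repeating a round. A repeated round immediately follows the original and has the same context, action and cell. Empty cells are discarded, and the others keep their prices.

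Let $\alpha(\B)$ be the infimum of all $\alpha>0$ for which a single algorithm has regret at most
$$\alpha\sum_{G\in\Pi}\sqrt{c_G|G|}$$
against $u$ on the contexts $x$, for all $(s,\Pi,c)\in\B$ and all payoffs.
\end{Def}

Partitions into intervals give a closed family. So do the partitions induced by any collection of partitions of the context set. The actions are not required to be constant on cells.

A \emph{code} $Q$ assigns a distribution $Q(\cdot\mid s,x)$ on actions to each labelled sequence $s$ and next context $x$. The \emph{code length} of $s$ is $L_Q(s)=-\sum_t\ln Q(u_t\mid s_{<t},x_t)$. Coding involves no payoffs, and the comparator's past actions are visible. Put
$$\psi(c,n)=c+c^{2/3}n^{1/3}.$$
Let $\kappa(\B)$ be the infimum of all $\kappa>0$ for which a single code satisfies $L_Q(s)\le\sum_{G\in\Pi}\psi(\kappa c_G,|G|)$ throughout $\B$. An empty infimum is $\infty$.

\begin{theorem}[Main Theorem]\label{main}
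For every closed family $\B$, with any context set and any number of actions,
$$\tfrac14\sqrt{\kappa(\B)}\ \le\ \alpha(\B)\ \le\ 240\sqrt{\kappa(\B)}.$$
\end{theorem}

For example, an interval is described by its length and its action, so Theorem \ref{pp} follows with a larger constant.

The question of when the partition is free has a purely combinatorial answer. A \emph{partition class} $\PP$ is a set of pairs $(x,\Pi)$ that is closed in the sense above and contains a pair with at least one round. We write $\alpha(\PP)$ for the coefficient of the corresponding benchmarks, with unit prices and an arbitrary constant action on each cell. A penalty $\phi$ is \emph{feasible} for $\PP$ if some bit prediction algorithm earns at least $\sum_{G\in\Pi}(|h(G)|-\phi(|G|))$ whenever $(x,\Pi)\in\PP$.

Let $\U_k$ consist of the $0/1$-labelled sequences in which the ones form a union of at most $k$ cells of a single $\Pi$ with $(x,\Pi)\in\PP$. Let $\dim$ denote Littlestone dimension (Section \ref{prelim}).

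\begin{theorem}[Dichotomy]\label{dich}
For a partition class $\PP$ and $N=2$, the following are equivalent:
\begin{enumerate}
\item some penalty $\phi(n)=o(n)$ is feasible;
\item some penalty $\phi(n)=O(\sqrt n)$ is feasible;
\item $d:=\sup_{k\ge1}\dim(\U_k)/k$ is finite.
\end{enumerate}
Moreover $\log_4d-1\le\alpha(\PP)^2\le O(d)$, and both orders of growth occur.
\end{theorem}

Thus no class has optimal penalty $\sqrt{n\log n}$ or $n^{2/3}$. Intervals have $d=2$. The dimension leaves an exponential gap in the coefficient, and the Main Theorem closes it, as the next result illustrates.

A \emph{hierarchy} is a rooted tree, possibly infinite, whose maximal paths from the root are the contexts. A \emph{pruning} is a set of nodes meeting each such path exactly once. It partitions the rounds according to the node that is met.

\begin{theorem}\label{hier}
For every hierarchy there is one algorithm whose regret is
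$$O\Bigl(\sqrt{\log N+\log\log D}\ \sum_G\sqrt{|G|}\Bigr)$$
for every $D\ge3$, every pruning of depth at most $D$ and every assignment of actions to its nodes. On the complete binary hierarchy of depth $D$ this coefficient is optimal up to a constant factor.
\end{theorem}

The bound does not depend on the degrees or on the number of unvisited nodes. The same example shows that the usual charge in universal coding, a logarithm per cell, cannot take the place of $\psi$.

\begin{observation}\label{log}
On the complete binary hierarchy of depth $D$ with $N=2$, a code with $L_Q(s)\le\kappa\sum_G\ln(1+|G|)$ for all prunings requires $\kappa=\Omega(\sqrt{\log D})$.
\end{observation}

{\bf Algorithm:} The upper bound comes from an explicit reduction that applies to every code. Let $S_j$ contain each round independently with probability $4^{-j}$, let $s_A$ be the subsequence of $s$ indexed by $A$, and put
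$$\Lambda_j(s)=\min_{W\subseteq[T]}\Bigl\{\E\,L_Q(s_{S_j\cap W})+4^{-j}(T-|W|)\Bigr\}.$$

\begin{theorem}\label{red}
For every code $Q$, the deterministic algorithm of Section \ref{alg} has regret at most $20\sum_{j\ge1}2^j\Lambda_j(s)$ against every labelled sequence $s$.
\end{theorem}

The algorithm takes exponential time in general. Our results concern what is achievable.

{\bf Generalization to vectors:} Feasibility for bits carries over to online convex optimization in every dimension.

\begin{theorem}\label{oco}
Suppose that $\alpha\sqrt n$ is feasible for $\PP$, and let $\mathcal C$ be a nonempty compact convex subset of a Euclidean unit ball. There is an algorithm choosing $w_t\in\mathcal C$ such that, for all $(x,\Pi)\in\PP$ and all payoff vectors with $\|g_t\|_2\le1$,
$$\sum_t\ip{w_t}{g_t}\ \ge\ \sum_{G\in\Pi}\Bigl(\max_{w\in\mathcal C}\sum_{t\in G}\ip{w}{g_t}-\sqrt{2\pi}\,\alpha\sqrt{|G|}\Bigr).$$
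\end{theorem}

Convex losses with subgradients of norm at most one follow by linearization.

\subsection{Related work}

The closest results are Theorem \ref{pp} and the algorithm of Pasteris, Hicks, Mavroudis and Herbster \cite{PHMH}, which efficiently obtains the same kind of bound for online convex optimization. Both concern intervals, and both recurse on the dyadic decomposition of time. General partitions have no such decomposition.

For general sets of rounds there are the specialists of Freund, Schapire, Singer and Warmuth \cite{FSSW} and the time selection functions of Blum and Mansour \cite{BM}. These control each set separately, at a price logarithmic in the number of sets. On a binary hierarchy this corresponds to the coefficient $\sqrt{\log N+D}$. Helmbold and Schapire \cite{HS} compete with the best pruning, with a bound in terms of its total size.

Cover \cite{Cover} characterized the achievable payoffs for bits without contexts. Foster, Rakhlin and Sridharan \cite{FRS} asked in general which comparator-dependent regret bounds are achievable. They give sufficient conditions through offset sequential complexities, and their general model selection bound loses logarithmic factors. Theorem \ref{main} gives a necessary and sufficient coding condition for amortized bounds on closed families.

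For one class of Littlestone dimension $d$, Ben-David, P\'al and Shalev-Shwartz \cite{BPS} proved bounds $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$. Alon et al.\ \cite{ABDMNY} removed the logarithm, and Ashkezari and Ben-David \cite{AB} did so for arbitrary label sets. These results concern a single cell with a fixed price.

We borrow several ideas. Repeating contexts in lower bounds, and describing a sequence by a learner's mistakes, come from \cite{BPS}. Chaining through learners trained on random subsamples comes from \cite{ABDMNY}, and chaining inside an algorithm from \cite{CL,GG}. We use the product weights of \cite{CMS} and a variant of the reduction to the simplex in \cite{OP}. Lemma \ref{kraft} is the contextual Shtarkov construction of Liu, Attias and Roy \cite{LAR}. The potential in Theorem \ref{oco} follows the relaxation method \cite{RSS,FRS2}.

\subsection{Overview of the proof}

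To turn a code into an algorithm, we approximate the comparator by the forecasts of the code after it has read a random sample of rate $4^{-j}$. One learner for each $j$ tracks the difference between consecutive approximations. The analysis may leave out of the sample any cell that is too small to justify its price. A cell $G$ then contributes two geometric series, which meet at $4^j\approx|G|/c_G$ and sum to $O(\sqrt{c_G|G|})$. So each cell is charged at its own scale, although the algorithm knows neither the cells nor the prices.

To turn an algorithm into a code, we bound the entropy of an arbitrary random benchmark. We generate its actions from fair bits, on which every algorithm earns zero in expectation. An event of probability $q$ is produced by a run of about $\frac12\log_2(1/q)$ equal bits, attempted with probability about $\sqrt q$. The comparator earns a constant fraction of the entropy. Failed attempts lengthen the cells, and their cost is the term $c^{2/3}n^{1/3}$.

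Section \ref{proof} proves the Main Theorem from Theorem \ref{red}, which is proved in Section \ref{alg}. The remaining proofs are in the appendix.

\section{Proof of Main theorem}\label{proof}

\subsection{Preliminaries}\label{prelim}

A \emph{context tree} is a finite rooted tree in which each internal node carries a context and has one child for each action. Each leaf spells a labelled sequence. For a set $\U$ of $0/1$-labelled sequences that is closed under subsequences, $\dim(\U)$ is the supremum of the depths of complete binary context trees with all leaves in $\U$.

Every code satisfies $\sum_s e^{-L_Q(s)}=1$, the sum being over the leaves of any context tree. There is a converse.

\begin{lemma}\label{kraft}
Let $K$ map labelled sequences to $[0,\infty]$. If $\sum_se^{-K(s)}\le1$ over the leaves of every context tree, then some code has $L_Q\le K$.
\end{lemma}
\begin{proof}
Let $Z(s)$ be the supremum over context trees of $\sum_{s'}e^{-K(ss')}$, where $s'$ runs over the leaves. Then $Z(\emptyset)\le1$, and the one-node tree gives $Z(s)\ge e^{-K(s)}$. Joining trees under a new root gives $Z(s)\ge\sum_aZ(s(x,a))$ for every $x$. We can therefore choose $Q$ with $Z(s)Q(a\mid s,x)\ge Z(s(x,a))$. By induction $e^{-L_Q(s)}\ge Z(s)$. \qed
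\end{proof}

\subsection{Proof}

Write $K(\beta)=\sum_G\psi(c_G,|G|)$ for a benchmark $\beta=(s,\Pi,c)$. Multiplying all prices by a constant preserves closedness, and $5\psi(c,n)\le\psi(16c,n)$. Hence the next two lemmas prove Theorem \ref{main}.

\begin{lemma}\label{upper}
If a code has $L_Q(s)\le K(\beta)$ throughout a closed family, then some algorithm has regret at most $240\sum_G\sqrt{c_G|G|}$ throughout the family.
\end{lemma}
\begin{proof}
Fix a benchmark and put $y_{G,j}=2^{-j}\sqrt{|G|/c_G}$. In the definition of $\Lambda_j$, take $W$ to be the union of the cells with $y_{G,j}\ge1$. The restriction of the benchmark to $S_j\cap W$ belongs to the family. By concavity, and since $c_G\le4^{-j}|G|$ on these cells,
$$\E L_Q(s_{S_j\cap W})\le\sum_{G\subseteq W}\psi(c_G,4^{-j}|G|)\le2\sum_{G\subseteq W}c_G^{2/3}(4^{-j}|G|)^{1/3}.$$
Therefore
$$2^j\Lambda_j(s)\le\sum_G\sqrt{c_G|G|}\cdot
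\begin{cases}2y_{G,j}^{-1/3}&\text{if }y_{G,j}\ge1,\\ y_{G,j}&\text{if }y_{G,j}<1.\end{cases}$$
For each $G$, the last factor sums over $j$ to at most $2/(1-2^{-1/3})+2<12$. Apply Theorem \ref{red}. \qed
\end{proof}

\begin{lemma}\label{lower}
If an algorithm has regret at most $\sum_G\sqrt{c_G|G|}$ throughout a closed family, then some code has $L_Q(s)\le5K(\beta)$ throughout the family.
\end{lemma}
\begin{proof}
Fix a context tree and a nonempty set of its leaves. Suppose that each chosen leaf $s$ comes with a benchmark $\beta_s$ of the family whose labelled sequence is $s$. Put $Z=\sum_se^{-5K(\beta_s)}$. It suffices to prove $Z\le1$, because Lemma \ref{kraft} then applies to the infimum of $5K(\beta)$ over the benchmarks with a given labelled sequence.

Draw $s$ with probability $e^{-5K(\beta_s)}/Z$. Its entropy is $H=5\E K(\beta_s)+\ln Z$. So we must show
\begin{equation}\label{goal}
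H\le5\,\E K(\beta_s).
\end{equation}

\emph{Step 1: binary questions.} At each node we reveal the next action by asking questions until it is determined. Probabilities are conditional on all previous answers. If some action has probability above $2/3$, ask whether it is that action, and call the question \emph{lopsided}. Otherwise split the remaining actions into two sets, each of probability at least $1/3$, and ask which set contains the action. Call this question \emph{balanced}. The split exists: take one action of probability at least $1/3$ if there is one, and otherwise collect actions until their total first reaches $1/3$.

Call the less likely answer \emph{rare} and the other \emph{common}, breaking ties in a fixed way. At each position at most one lopsided question gets its common answer, since that answer determines the action.

For a question whose rare answer has probability $q\in(0,1/2]$, put $m=\lceil\frac12\log_2(1/q)\rceil$. Then
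\begin{equation}\label{m}
m\ge1,\qquad q2^m\le\min\{1,2\sqrt q\}.
\end{equation}
The entropy of the answer is at most $q\ln(1/q)+q\le\frac52qm$.

For a cell $G$ of $\beta_s$, consider the questions asked at positions in $G$. Let $V_G$ be the sum of $qm$ over all of them, and $M_G$ the sum of $m$ over those with a rare answer. Conditioning on the past of each question, and using the chain rule for entropy, we get
\begin{equation}\label{V}
V:=\E\sum_GV_G=\E\sum_GM_G,\qquad H\le\tfrac52V.
\end{equation}

\emph{Step 2: answering with fair bits.} We generate each answer as follows, using fresh randomness. With probability $1-q2^m$, give the common answer and play no rounds. Otherwise play rounds with the context of the current node. In each round draw a fair sign $\epsilon$, pay $\epsilon$ to the actions on the rare side, and pay $-\epsilon$ to all others. At the first $-1$, stop and give the common answer. If the first $m$ signs are all $+1$, stop and give the rare answer.

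The rare answer has probability $q$, so the final leaf $s$ has the required law. The rounds played arise from $s$ by deleting and repeating positions. The regret guarantee therefore applies to the corresponding copy of $\beta_s$.

The number of rounds is bounded, and the algorithm has expected payoff zero. Let $X$ be the sum of the signs drawn for one question. Then $\E X=0$ and $\E[X\mathbf 1_{\rm rare}]=qm$. The comparator earns $X$ if the answer is rare and $-X$ otherwise, which is $2qm$ in expectation. Hence the expected regret is $2V$.

\emph{Step 3: the sizes of the cells.} Condition on $s$, and thus on all the answers. A rare answer uses $m$ rounds. A balanced question has $m=1$ and uses at most $1\le3qm$ rounds. An attempted run lasts at most two rounds on average. So by (\ref{m}), a lopsided question with a common answer uses at most $2q2^m/(1-q)\le6\sqrt q$ rounds in conditional expectation. There are at most $|G|$ questions of this last kind in $G$. By Cauchy--Schwarz, the copy of $G$ has conditional expected size at most
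$$M_G+3V_G+6\sqrt{|G|V_G}.$$
The regret guarantee and Jensen's inequality give
$$2V\le\E\sum_G\Bigl(\sqrt{c_G(M_G+3V_G)}+\sqrt{6c_G}\,(|G|V_G)^{1/4}\Bigr).$$
By the inequality of arithmetic and geometric means,
\begin{align*}
\sqrt{c_G(M_G+3V_G)}&\le\tfrac18(M_G+3V_G)+2c_G,\\
\sqrt{6c_G}\,(|G|V_G)^{1/4}&=(2V_G)^{1/4}(18c_G^2|G|)^{1/4}\\
&\le\tfrac12V_G+\tfrac34(18c_G^2|G|)^{1/3}\le\tfrac12V_G+2c_G^{2/3}|G|^{1/3}.
\end{align*}
By (\ref{V}) we obtain $2V\le V+2\E K(\beta_s)$, and (\ref{goal}) follows. \qed
\end{proof}

For $N=2$ this adversary uses only bits.

\section{Algorithm and running time}\label{alg}

Fix a code $Q$. For $j\ge1$ put $p_j=4^{-j}$ and $\eta_j=2^{-j-2}$.

A \emph{sketch} is a sequence $\sigma$ with entries in $[N]\cup\{*\}$. Its \emph{forecast} in round $t$ is the distribution
$$f_t(\sigma)=Q\bigl(\cdot\bigm|((x_i,\sigma_i):i<t,\ \sigma_i\ne*),\ x_t\bigr).$$
Under the law $\mu_j$, given the earlier entries, $\sigma_t$ is $*$ with probability $1-p_j$ and is otherwise drawn from $f_t(\sigma)$. The law of the first $t-1$ entries depends only on the first $t-1$ contexts.

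The algorithm keeps vectors $r_1,r_2,\ldots\in[-2,2]^N$. For a pair of sketches define
$$g_t=f_t(\sigma)-f_t(\sigma'),\qquad Y^j_t=\prod_{i\le t}\bigl(1+\eta_j\ip{g_i}{r_i}\bigr).$$
Write $\E_j$ for expectation over $(\sigma,\sigma')\sim\mu_j\times\mu_{j+1}$. In round $t$:
\begin{enumerate}
\item For each $j$ compute $\hat g^j_t=\E_j[Y^j_{t-1}g_t]/\E_j[Y^j_{t-1}]$.
\item Put $z_t=Q(\cdot\mid\emptyset,x_t)+\sum_{j\ge1}\hat g_t^j$ and play $w_t=z_t^+/\|z_t^+\|_1$, where $z_t^+$ is the positive part.
\item Put $r_t(a)=b_t(a)-\ip{w_t}{b_t}$ if $z_t(a)>0$, and $r_t(a)=2$ otherwise.
\end{enumerate}
Since $|\ip{g_i}{r_i}|\le2\|g_i\|_1\le4$, every factor of $Y^j_t$ lies in $[\frac12,\frac32]$. Also $g_t=0$ unless one of the sketches has an action before round $t$, which has probability at most $2tp_j$. Thus the series in step 2 converges absolutely. The coordinates of $z_t$ sum to one, so $w_t$ is well defined.

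\begin{proof}[of Theorem \ref{red}]
Fix $s$ and the payoffs, which fixes all $r_t$. We may assume that every $\Lambda_j=\Lambda_j(s)$ is finite. Let $e_a$ be the unit vector of action $a$.

The positive coordinates of $z_t$ contribute zero to $\ip{z_t}{r_t}$, and the others contribute at most zero. Also $r_t(a)\ge b_t(a)-\ip{w_t}{b_t}$ for every $a$. So the regret is at most
\begin{equation}\label{sur}
\sum_t\ip{e_{u_t}-z_t}{r_t}.
\end{equation}

\emph{Approximating the comparator.} Let $W_j$ attain the minimum in $\Lambda_j$. Let $\rho_j$ be the law of the sketch that equals $u_t$ on $S_j\cap W_j$ and $*$ elsewhere. The forecast $f_t$ is independent of the event $t\in S_j$, so
$$\E L_Q(s_{S_j\cap W_j})=p_j\sum_{t\in W_j}\E_{\rho_j}[-\ln f_t(\sigma)(u_t)].$$
The chain rule for relative entropy, over the first $T$ entries, gives
\begin{equation}\label{kl}
\mathrm{KL}(\rho_j\|\mu_j)=\E L_Q(s_{S_j\cap W_j})+(T-|W_j|)\ln\frac1{1-p_j}\le\tfrac43\Lambda_j.
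\end{equation}
For any distribution $f$ we have $\|e_a-f\|_1=2(1-f(a))\le2\min\{1,-\ln f(a)\}$. Hence
\begin{equation}\label{err}
\sum_t\E_{\rho_j}\|e_{u_t}-f_t(\sigma)\|_1\le2\cdot4^j\Lambda_j.
\end{equation}
Put $\bar f^j_t=\E_{\rho_j}f_t(\sigma)$. As $j\to\infty$ this tends to $Q(\cdot\mid\emptyset,x_t)$, so
\begin{equation}\label{tel}
e_{u_t}-z_t=(e_{u_t}-\bar f^1_t)+\sum_{j\ge1}(\bar f^j_t-\bar f^{j+1}_t-\hat g^j_t).
\end{equation}

\emph{One level.} By step 1, $\E_jY^j_t=(1+\eta_j\ip{\hat g^j_t}{r_t})\,\E_jY^j_{t-1}$. Therefore
$$\ln\E_jY^j_T\le\eta_j\sum_t\ip{\hat g^j_t}{r_t}.$$
In the other direction, let $\rho=\rho_j\times\rho_{j+1}$. Jensen's inequality gives
$$\ln\E_jY^j_T\ge\E_\rho\ln Y^j_T-\mathrm{KL}(\rho\|\mu_j\times\mu_{j+1}).$$
We use $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $\ip{g_t}{r_t}^2\le8\|g_t\|_1$. Together with (\ref{kl}), (\ref{err}) and the triangle inequality, these yield
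\begin{align*}
\sum_t\ip{\bar f^j_t-\bar f^{j+1}_t-\hat g^j_t}{r_t}
&\le\frac{4(\Lambda_j+\Lambda_{j+1})}{3\eta_j}+16\eta_j(4^j\Lambda_j+4^{j+1}\Lambda_{j+1})\\
&=\tfrac{28}3\,2^j\Lambda_j+\tfrac{32}3\,2^{j+1}\Lambda_{j+1}.
\end{align*}

\emph{Summing the levels.} By (\ref{err}), the first term of (\ref{tel}) contributes at most $8\cdot2\Lambda_1$ to (\ref{sur}). The total coefficient of each $2^j\Lambda_j$ is thus at most $20$. \qed
\end{proof}

If $T$ is known, it is enough to keep $J=\lceil\log_2T\rceil$ levels. The identity (\ref{tel}) then gains the term $\bar f_t^{J+1}-Q(\cdot\mid\emptyset,x_t)$, which adds at most $4T^2p_{J+1}\le1$ to the regret. Each level averages over at most $(N+1)^{2T}$ pairs of sketches. We do not know whether the bound of Theorem \ref{hier} can be attained in polynomial time.

\begin{thebibliography}{99}
\bibitem{ABDMNY} Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E.: Adversarial laws of large numbers and optimal regret in online classification. STOC (2021). arXiv:2101.09054
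\bibitem{AB} Ashkezari, S., Ben-David, S.: Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339 (2026)
\bibitem{BPS} Ben-David, S., P\'al, D., Shalev-Shwartz, S.: Agnostic online learning. COLT (2009)
\bibitem{BM} Blum, A., Mansour, Y.: From external to internal regret. JMLR 8 (2007)
\bibitem{CL} Cesa-Bianchi, N., Lugosi, G.: On prediction of individual sequences. Annals of Statistics 27 (1999)
\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)
\bibitem{Cover} Cover, T.: Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory (1965)
\bibitem{FRS} Foster, D., Rakhlin, A., Sridharan, K.: Adaptive online learning. NeurIPS (2015). arXiv:1508.05170
\bibitem{FRS2} Foster, D., Rakhlin, A., Sridharan, K.: Online learning: sufficient statistics and the Burkholder method. COLT (2018). arXiv:1803.07617
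\bibitem{FSSW} Freund, Y., Schapire, R., Singer, Y., Warmuth, M.: Using and combining predictors that specialize. STOC (1997)
\bibitem{GG} Gaillard, P., Gerchinovitz, S.: A chaining algorithm for online nonparametric regression. COLT (2015)
\bibitem{HS} Helmbold, D., Schapire, R.: Predicting nearly as well as the best pruning of a decision tree. Machine Learning 27 (1997)
\bibitem{Lit} Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2 (1988)
\bibitem{LAR} Liu, Z., Attias, I., Roy, D.: Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849 (2024)
\bibitem{OP} Orabona, F., P\'al, D.: Coin betting and parameter-free online learning. NeurIPS (2016)
\bibitem{PP} Panigrahy, R., Popat, P.: Optimal amortized regret in every interval. arXiv:1304.7577 (2013)
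\bibitem{PHMH} Pasteris, S., Hicks, C., Mavroudis, V., Herbster, M.: Online convex optimisation: the optimal switching regret for all segmentations simultaneously. NeurIPS (2024). arXiv:2405.20824
\bibitem{RSS} Rakhlin, A., Shamir, O., Sridharan, K.: Relax and randomize: from value to algorithms. NeurIPS (2012)
\end{thebibliography}

\appendix

\section{Omitted Proofs}

A randomized procedure that reads contexts and outputs actions online defines a code, in which $e^{-L_Q(s)}$ is the probability of outputting $u$ on $x$. In particular, suppose that $u$ can be recovered online from $x$ and a prefix-free description of $\ell$ bits. Guessing the description gives $L_Q(s)\le\ell\ln2$.

A positive integer $n$ has a prefix-free description of $O(\log(n+1))=O(n^{1/3})$ bits. By listing gaps and using concavity, a set of at most $m$ positions in $[n]$ has one of length
\begin{equation}\label{gaps}
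O(1+m^{2/3}n^{1/3}).
\end{equation}
The decoder need not know $m$ or $n$.

\subsection{The dichotomy}

We need Littlestone's mistake bound \cite{Lit} for sets of sequences.

\begin{lemma}\label{soa}
If $\U$ is closed under subsequences and has finite dimension, then some deterministic online learner makes at most $\dim(\U)$ mistakes on every sequence in $\U$.
\end{lemma}
\begin{proof}
Let $\Delta(s)=\dim\{s':ss'\in\U\}$ for $s\in\U$, and $\Delta(s)=-1$ otherwise. For $s\in\U$ we have $\min_y\Delta(s(x,y))<\Delta(s)$, since two trees can be joined under the root $x$. The learner stores the subsequence $s$ of its mistaken rounds, with their correct labels, and predicts a label $y$ maximizing $\Delta(s(x,y))$. Each mistake lowers $\Delta(s)$, and $s$ stays in $\U$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{dich}]
Clearly 2 implies 1. Note that $d\ge1$.

\emph{1 implies 3.} Replace $\phi$ by the least concave majorant of its positive part, with $\phi(0)=0$. It is now nondecreasing and subadditive, and is still feasible and $o(n)$. Choose an integer $m\ge1$ with $\phi(m)\le m$.

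Take a complete binary context tree of depth $n\ge1$ with all leaves in $\U_k$. At each node present its context $m$ times, with fair bits. Follow the edge $0$ if all $m$ bits are $-1$, and the edge $1$ otherwise. The number $Z$ of zeros on the path has mean $n2^{-m}$.

By closedness, the class contains a partition of the $mn$ rounds in which those labelled $1$ form at most $k$ cells. The other rounds have total height $-mZ$. Thus
$$\sum_G|h(G)|\ge h([mn])+2mZ,\qquad\sum_G\phi(|G|)\le k\phi(mn/k)+Z\phi(m).$$
The algorithm has expected payoff zero, so $mn2^{-m}\le k\phi(mn/k)$. In other words $\phi(y)/y\ge2^{-m}$ at $y=mn/k$. This bounds $n/k$ independently of $k$.

For $\phi(y)=\alpha\sqrt y$, take $m=\lceil\alpha^2\rceil$. Then $y\le\alpha^24^m$, so $d\le4^m$ and $\alpha^2\ge\log_4d-1$.

\emph{3 implies 2.} Fix a benchmark. Say that $G$ has \emph{rank} $i$ if $2^i\le|G|<2^{i+1}$, and let $J$ be the largest rank. Let $k_i$ be the number of cells of rank $i$, and $n_i$ the total size of the cells of rank at most $i$.

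We use one learner from Lemma \ref{soa}, for the set $\U_{k_i}$, for each pair $(i,a)$ with $k_i>0$ and $a$ an action. Its task is to claim the rounds in cells of rank $i$ with action $a$. Each round is offered to the learners in a fixed order of decreasing rank, until one claims it. Learner $(i,a)$ is offered at most $n_i$ rounds. Its correct answers form a sequence in $\U_{k_i}$, so it makes at most $dk_i$ mistakes.

Describe $J$, the numbers $k_i$, and the positions of each learner's mistakes within its own subsequence. A decoder can then run the learners, correct them, and recover $u$ online. By (\ref{gaps}) the description has length
$$O\Bigl(\sum_{i=0}^J\bigl(1+k_i+d^{2/3}k_i^{2/3}n_i^{1/3}\bigr)\Bigr).$$
The first two terms sum to $O(\sum_G|G|^{1/3})$. For the third, use $k_i^{2/3}n_i^{1/3}\le2^{i/3}k_i+2^{-2i/3}n_i$. We have $\sum_i2^{i/3}k_i\le\sum_G|G|^{1/3}$ and
$$\sum_i2^{-2i/3}n_i\le\sum_G|G|\sum_{i\ge\mathrm{rank}(G)}2^{-2i/3}=O\Bigl(\sum_G|G|^{1/3}\Bigr).$$
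The code length is therefore $O(d^{2/3}\sum_G|G|^{1/3})$. Hence $\kappa=O(d)$, and Theorem \ref{main} gives $\alpha(\PP)=O(\sqrt d)$.

\emph{Both orders occur.} Take $n$ contexts and all their partitions into at most two sets, so that $d=n$. Present each context once with a fair bit, and partition by the sign of the bit. This gives $\alpha(\PP)\sqrt{2n}\ge n$, so $\alpha(\PP)^2\ge d/2$. The hierarchies below have $d\ge\lfloor\log_2(D+1)\rfloor$ and $\alpha(\PP)^2=O(\log\log D)$, so they attain the logarithmic order. \qed
\end{proof}

The adversary in the first implication uses a fixed number of rounds. The dichotomy therefore also holds when $T$ is known.

\subsection{Hierarchies and decision trees}

\begin{proof}[of Theorem \ref{hier}]
\emph{Upper bound.} Let $\delta(x,y)$ be the depth of the last common node of two contexts, with $\delta(x,x)=\infty$. Fix a pruning of depth at most $D$. For a cell $G$, let $\theta_G$ be the depth of its node, and call its first context $y_G$ its \emph{anchor}.

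A context $x$ belongs to $G$ exactly when $\delta(x,y_G)\ge\theta_G$. In that case every other anchor $y$ has $\delta(x,y)<\theta_G$. So the partition can be recovered with one question in each round after the first. Among the existing anchors choose one maximizing $\delta(x_t,y)$, the earliest in case of a tie, and ask whether $x_t$ is in its cell. If it is not, $x_t$ opens a new cell.

The anchor of $G$ receives $|G|-1$ answers yes and some number $m_G$ of answers no. Each no opens a cell, so $\sum_Gm_G<|\Pi|$.

Our randomized procedure guesses these answers. Each new anchor picks a uniform action for its cell and, by a fair coin, one of two rules.
\begin{enumerate}
\item Draw $\theta\ge0$ with probability $1/((\theta+1)(\theta+2))$, and answer yes when $\delta\ge\theta$. All answers are correct with probability at least $e^{-\ell}$, where $\ell=2\ln(D+2)$.
\item Draw a bias uniformly from $[0,1]$, and answer independently with this bias. With $n=|G|$ and $m=m_G$, all answers are correct with probability $(n-1)!\,m!/(n+m)!\ge(n+1)^{-(m+1)}$.
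\end{enumerate}
The anchors use independent randomness, and the procedure does not depend on $D$. Its code satisfies
$$L_Q(s)\le\sum_G\Bigl(\ln(2N)+\min\{\ell,\ (m_G+1)\ln(|G|+1)\}\Bigr).$$
If $|G|\ge\ell^3$, the minimum is at most $|G|^{1/3}$. Otherwise it is at most $(m_G+1)\ln(1+\ell^3)$. Since $\sum_G(m_G+1)\le2|\Pi|$, we obtain $L_Q(s)\le\sum_G\psi(c,|G|)$ with
$$c=\ln(2N)+2\ln(1+\ell^3)=O(\log N+\log\log D).$$
Apply Lemma \ref{upper} to the union over $D$ of these priced families.

\emph{Lower bound.} Use unit prices. Sequences with one round force $\psi(\kappa,1)\ge\ln N$. By Theorem \ref{main} the coefficient is $\Omega(\sqrt{\log N})$.

Next fix a path $v_0,\dots,v_D$ from the root. For $0\le i<D$, let $y_i$ be a context passing through $v_i$ but not $v_{i+1}$. Each $v_\theta$ belongs to a pruning, and its cell contains $y_i$ exactly when $i\ge\theta$. Binary search on $\theta$ gives $\dim(\U_1)\ge\lfloor\log_2(D+1)\rfloor$. An algorithm for $N$ actions yields one for bits, by giving actions $2,\dots,N$ equal payoffs. The inequality $\alpha^2\ge\log_4d-1$ completes the proof. \qed
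\end{proof}

\begin{proof}[of Observation \ref{log}]
Put $m=\lfloor\sqrt{\log_2D}\rfloor$ and $n=2^m$, so that $\binom nm\le D$. Take the prefix tree of the binary strings of length $n$ with $m$ zeros, and suppress the nodes with one child. Number its leaves $\theta=0,1,\dots$, placing each $1$-subtree before its sibling. Give each internal node the context $y_i$, where $i$ is the largest number in its $1$-subtree.

The labels on the path to leaf $\theta$ then indicate the cell of $v_\theta$. The path has at most $n$ ones and at most $m$ zeros, so its partition has $\sum_G\ln(1+|G|)=O(m)$. But some leaf has code length at least $\ln\binom nm=\Omega(m^2)$. \qed
\end{proof}

\begin{corollary}
For decision trees of unrestricted size and depth on $F\ge2$ Boolean features, with an action at each leaf, the optimal coefficient of $\sum_G\sqrt{|G|}$ is $\Theta(\sqrt{\log(FN)})$.
\end{corollary}
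\begin{proof}
Remove the branches that no context visits and suppress the nodes with one child. The remaining tree has $|\Pi|$ leaves and a description of $O(|\Pi|\log(FN))$ bits, so Theorem \ref{main} gives the upper bound. A leaf requiring a chosen set of features to be zero can contain any subset of the $F$ unit vectors. Hence $d\ge F$, and the lower bound follows as for hierarchies. \qed
\end{proof}

\subsection{Generalization to vectors}

\begin{proof}[of Theorem \ref{oco}]
For a sequence $\omega$ of pairs $(x_t,g_t)$ with arbitrary vectors $g_t$, let $P(\omega)$ be the maximum over $\Pi$ of the right side in the theorem. Put $P(\omega)=-\infty$ if the contexts admit no partition.

A \emph{continuation} is a binary context tree whose internal nodes also carry vectors $v$ with $\|v\|_2\le2$. Walking down it with fair signs $\epsilon_t$ produces a random sequence $\omega'$ of pairs $(x_t,\epsilon_tv_t)$. Let $\Phi(\omega)$ be the supremum of $\E P(\omega\omega')$ over continuations. The one-node tree gives $\Phi\ge P$.

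We first show that $\Phi(\emptyset)\le0$. Fix a continuation all of whose paths admit a partition. For any real numbers $a$ placed at its internal nodes, we claim that
\begin{equation}\label{scal}
\E\max_\Pi\sum_{G\in\Pi}\Bigl(\Bigl|\sum_{t\in G}\epsilon_ta_t\Bigr|-\alpha\Bigl(\sum_{t\in G}a_t^2\Bigr)^{1/2}\Bigr)\le0.
\end{equation}
By scaling and continuity we may take the numbers to be integers. At each node, feed the bit prediction algorithm the node's context with fair bits until their sum reaches $\pm a_t$, and write this sum as $\epsilon_ta_t$. If $a_t=0$, play no rounds and draw $\epsilon_t$ separately. By symmetry, the expected number of rounds is $a_t^2$ given either value of $\epsilon_t$.

The total number of rounds is integrable, so the algorithm has expected payoff zero. Apply its guarantee to the copy of the maximizing partition, and use Jensen's inequality conditionally on the signs. This proves (\ref{scal}).

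Now take $a=\ip\gamma v$ for a standard Gaussian vector $\gamma$, and move the expectation over $\gamma$ inside the maximum. We have $\E|\ip\gamma y|=\sqrt{2/\pi}\,\|y\|_2$ and $\E(\sum_{t\in G}\ip\gamma{v_t}^2)^{1/2}\le2\sqrt{|G|}$. Since $\max_{w\in\mathcal C}\ip wy\le\|y\|_2$, it follows that $\Phi(\emptyset)\le0$.

Suppose that the past $\omega$ has $\Phi(\omega)<\infty$, and that the context $x_t$ arrives. We may assume that the contexts so far admit a partition, since otherwise no extension does. The function $\varphi(g)=\Phi(\omega(x_t,g))$ is convex and greater than $-\infty$. Joining two continuations gives
$$\tfrac12\bigl(\varphi(2g)+\varphi(-2g)\bigr)\le\Phi(\omega)\qquad\text{for }\|g\|_2\le1.$$
Also $\varphi(g)\le\varphi(0)+\max_{w\in\mathcal C}\ip wg$ for all $g$. So $\varphi$ is finite, and its subgradients at $0$ lie in $\mathcal C$. Play such a subgradient $w_t$. Then $\varphi(0)\le\varphi(-2g_t)+2\ip{w_t}{g_t}$, and by convexity
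$$\varphi(g_t)\le\tfrac12\bigl(\varphi(2g_t)+\varphi(0)\bigr)\le\Phi(\omega)+\ip{w_t}{g_t}.$$
Summing over the rounds gives $P\le\Phi\le\sum_t\ip{w_t}{g_t}$ on the whole sequence. \qed
\end{proof}

\end{document}
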